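# The Exact Optimum of Spectral Resonance Can Miss the Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint denoising and rewiring (JDR) is a heuristic for maximizing the alignment between the leading eigenspaces of a graph and its features under perturbation budgets. In a Gaussian two-class model, a small JDR step is known to improve both leading vectors. We show that solving the problem exactly can make them worse. We consider one leading vector per view, equal signal strengths $\lambda$, matched budgets, and many more features than nodes. At the smallest budget that permits perfect alignment, there is a sharp threshold below which the aligned direction is asymptotically orthogonal to the labels. It is $\lambda\approx0.896$ for Frobenius budgets and $\lambda\approx1.853$ for spectral-norm budgets, although each view alone is informative for $\lambda>1$. In the spectral norm, exact maximization can thus take two vectors with squared label correlation above $2/3$ and return vectors with correlation zero. The proof rests on an exact three-dimensional description of attainable alignments, which holds in this Gaussian model for all signal strengths and aspect ratios.

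## 1 Introduction

A graph and its node features are two noisy observations of the same labels. Linkerhägner, Shi and Dokmanić (2025) propose to denoise both by moving them, within given budgets, so that their leading eigenspaces agree. They call this agreement *resonance*. Their algorithm, JDR, approximates the resulting non-convex problem by interpolating between eigenvectors. They prove that in a Gaussian version of the contextual stochastic block model (cSBM), one small step moves both leading vectors towards the labels, provided that each view is above its own spectral threshold.

The obvious way to improve a heuristic is to replace it by an exact solver. But resonance can arise in two ways: **(1)** both views are tilted towards their shared signal, or **(2)** both are tilted towards a direction on which their noise happens to agree. A small step from informative eigenvectors sees only the first, whereas a global optimizer chooses the cheaper one. We therefore ask: *when does the exact maximizer of alignment point towards the labels?*

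We make three contributions, all in the Gaussian model.

1. We determine the largest asymptotic alignment of two vectors with prescribed spectral measures and label correlations (Proposition 1).
2. For one leading vector, equal signal strengths, matched budgets and a vanishing ratio of nodes to features, we find the sharp threshold at which the cheapest perfect alignment becomes informative, in both standard norms (Proposition 2). In the spectral norm it lies well inside the region where a JDR step provably helps, and the failure persists on an interval of budgets.
3. For every aspect ratio, we find the threshold at which the best-aligned directions of the unperturbed leading eigenspaces are informative, when these spaces contain a fixed fraction, below one half, of the eigenvectors (Proposition 3).

## 2 Maximizing Alignment Exactly

### 2.1 Preliminaries

Let $y\in\{\pm1/\sqrt N\}^N$ be the normalized labels. As in Linkerhägner et al. (2025), the graph and the features are
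$$A=\lambda yy^T+W,\qquad X=\sqrt\mu\,y\xi^T+Z .$$
Here $W$ is a GOE matrix with off-diagonal variance $1/N$. The entries of $\xi\in\mathbb R^F$ and $Z\in\mathbb R^{N\times F}$ are i.i.d. $\mathcal N(0,1/F)$, independent of $W$. We assume $\gamma_N=N/F\to\gamma\in[0,\infty)$ and $\mu=\theta\sqrt{\gamma_N}$, with $\lambda,\theta>0$ fixed. The JDR guarantee assumes $\lambda>1$ and $\theta>1$.

Let $V_L$ hold the eigenvectors of the $L$ largest eigenvalues of the graph, and let $U_L$ hold the $L$ leading left singular vectors of the features. Their alignment is $\mathrm{Alignment}_L=\|V_L^TU_L\|_{\rm sp}$. For $L=1$ the problem behind JDR reads
$$\text{maximize }|\langle v,u\rangle|\quad\text{subject to}\quad\|\tilde A-A\|\le\delta_A,\quad\|\tilde X-X\|\le\delta_X, \tag{1}$$
where $v$ is a leading unit eigenvector of the symmetric matrix $\tilde A$, and $u$ is a leading unit left singular vector of $\tilde X$. The original formulation leaves the norm unspecified, so we treat both the spectral and the Frobenius norm. We allow ties, which can be broken at arbitrarily small cost.

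Put $B=(XX^T-I)/\sqrt{\gamma_N}$. The *spectral measure* of a unit vector $v$ under a symmetric matrix $M$ is the measure $\rho$ with $\rho(f):=\int f\,d\rho=\langle v,f(M)v\rangle$. For $M\in\{A,B\}$, let $\pi_M$ be the limiting eigenvalue distribution and $\nu_M$ the limiting spectral measure of $y$. Both are given in Appendix A.1.

### 2.2 Reduction to Three Dimensions

**Definition 1.** A *profile* for $M$ is a triple $(\rho,c,a)$, with $\rho$ a probability measure, such that
$$\rho=f_0^2\,\nu_M+f_1^2\,\pi_M+\rho',\qquad c=\nu_M(f_0),\qquad a=\pi_M(f_1)\ge0$$
for some real $f_0\in L^2(\nu_M)$, $f_1\in L^2(\pi_M)$ and some measure $\rho'\ge0$ on $\operatorname{supp}\pi_M$. For profiles $(\rho_A,c,a)$ for $A$ and $(\rho_B,c',b)$ for $B$, we set
$$R=cc'+a\sqrt{1-c'^2-b^2}+b\sqrt{1-c^2-a^2}. \tag{2}$$

*Remark:* $R$ is the inner product of two unit vectors in $\mathbb R^3$. Its first term is alignment along the labels, and the other two are alignment orthogonal to them.

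**Proposition 1.** *Let $\lambda,\theta>0$ and $\gamma\in[0,\infty)$. Almost surely, the following hold.*

*(i) Let $v,u$ be unit vectors depending arbitrarily on the data. Suppose that along a subsequence their spectral measures under $A$ and $B$ converge to $\rho_A$ and $\rho_B$, and that $\langle v,y\rangle\to c$ and $\langle u,y\rangle\to c'$. Then there are profiles $(\rho_A,c,a)$ and $(\rho_B,c',b)$ with $\limsup\langle v,u\rangle\le R$.*

*(ii) For any two profiles there are unit vectors with these limits and with $\langle v,u\rangle\to R$.*

### 2.3 Thresholds for Perfect Resonance

We now take the *balanced wide model*, in which $\theta=\lambda$ and $\gamma=0$. Both unperturbed leading vectors then have limiting squared correlation $(1-\lambda^{-2})_+$ with $y$. By *budget $\delta$* we mean
$$\delta_A=\delta,\qquad\delta_X=\sqrt{\gamma_N}\,\delta/2 .$$
Each view may thus move by the same fraction $\delta/4$ of the width of its noise spectrum.

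A *resonant sequence with budget $\delta$* is a sequence of feasible points of (1), with budgets $\delta+o(1)$, for which $|\langle v,u\rangle|\to1$. Let $\delta_*$ be the least such $\delta$. It is attained, by a diagonal argument.

**Proposition 2.** *Consider the balanced wide model. There are constants $\lambda_{\rm sp}\in(1.76,1.91)$ and $\lambda_{\rm Fr}\in(0.89,0.90)$ such that the following hold almost surely, with $\lambda_c=\lambda_{\rm sp}$ for the spectral norm and $\lambda_c=\lambda_{\rm Fr}$ for the Frobenius norm.*

*(i) If $\lambda<\lambda_c$, every resonant sequence with budget $\delta_*$ has $\langle v,y\rangle\to0$ and $\langle u,y\rangle\to0$.*

*(ii) If $\lambda>\lambda_c$, every such sequence has $\liminf|\langle v,y\rangle|>0$ and $\liminf|\langle u,y\rangle|>0$.*

*(iii) For the spectral norm and $\lambda<\lambda_{\rm sp}$, the budget $\delta_*$ is deterministic, and there is a constant $\delta_-<\delta_*$ with the following property. For each $\delta\in(\delta_-,\delta_*)$, every feasible sequence within $o(1)$ of the maximum of (1) has $\langle v,y\rangle\to0$ and $\langle u,y\rangle\to0$.*

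The constants are defined in Appendices A.3 and A.4. Numerical evaluation gives $\lambda_{\rm sp}\approx1.853$ and $\lambda_{\rm Fr}\approx0.896$. For comparison, the weak recovery threshold of the cSBM is $\lambda^2+\theta^2=1$, which here means $\lambda=1/\sqrt2$ (Deshpande et al., 2018).

Part (iii) carries over to small fixed aspect ratios, where the JDR guarantee applies as stated.

**Corollary 1.** *Take the spectral norm, $1<\lambda=\theta<\lambda_{\rm sp}$, $\delta\in(\delta_-,\delta_*)$ and $\varepsilon>0$. There are $\gamma_0>0$ and $N_0$ such that, whenever $N\ge N_0$ and $N/F\le\gamma_0$, with probability at least $1-\varepsilon$ every maximizer of (1) has $|\langle v,y\rangle|,|\langle u,y\rangle|\le\varepsilon$.*

Indeed, a sequence of violations with $N\to\infty$ and $N/F\to0$ would contradict (iii).

**An illustration.** Take $\lambda=7/4$ and the spectral norm. Each view's leading vector has squared label correlation $33/49$. Perfect alignment first becomes possible at $\delta_*\approx0.62$, less than a third of the noise level $\|W\|_{\rm sp}\approx2$. At this budget the common leading vector has correlation zero. It is cheaper to lower both outliers and promote a direction from the noise than to rotate the two informative vectors into each other.

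### 2.4 Alignment with Many Eigenvectors

The tuned values of $L$ in JDR are often a sizeable fraction of $N$. Let $L/N\to\ell$, with $0<\ell<1/2$ and $\ell\gamma<1$. Let $I_M$ be an upper half-line with $\pi_M(I_M)=\ell$, and put $p_M=\nu_M(I_M)$. Let $v\in\operatorname{span}V_L$ and $u\in\operatorname{span}U_L$ be unit vectors attaining $\mathrm{Alignment}_L(A,X)$.

**Proposition 3.** *Let $\lambda,\theta>0$ and $\gamma\in[0,\infty)$. Almost surely, the following hold.*

*(i) If $(p_A-\ell)(p_B-\ell)<\ell(1-\ell)$, then $\mathrm{Alignment}_L\to2\sqrt{\ell(1-\ell)}$, and the label correlations of $v$ and $u$ tend to zero.*

*(ii) If $(p_A-\ell)(p_B-\ell)>\ell(1-\ell)$, the limiting alignment is strictly larger, and both correlations stay away from zero.*

## 3 Relation to Prior Work

**Rewiring by Alignment.** The objective, the model and the one-step guarantee are due to Linkerhägner et al. (2025). Kumar et al. (2026) give a later method that also refines a graph and node representations together. We know of no earlier analysis of the global optimum of (1).

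**Two-View Thresholds.** Deshpande et al. (2018) and Lu and Sen (2023) determine the cSBM threshold. Du, Hu and Lepsveridze (2026) and Yang, Sen and Lu (2026) attain the optimal thresholds of correlated spiked models with purpose-built spectral methods. The closest negative result we know is by Mergny and Zdeborová (2025), who show that partial least squares is suboptimal. These spectral analyses concern outliers of prescribed matrices, for which Belinschi, Bercovici and Capitaine (2021) give a general theory. Problem (1) instead optimizes over all nearby matrices, and $\lambda_{\rm sp}$ is set by a competition between two distant solutions. The noise value in Proposition 3 goes back to Wachter (1980).

**Free Probability.** The Hilbert space in our proof is the conditionally free product of Bożejko, Leinert and Speicher (1996). Cébron, Dahlqvist and Gabriel (2022) showed that conditional freeness governs vector states of random matrices, and Lemma 1 is a version of this for our model. Splitting a free product by the outermost letter of a word is classical in norm estimates (Haagerup, 1979; Lehner, 1999). We use it to describe all attainable alignments and label correlations together.

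**Approximate Common Eigenvectors.** Minimizing the sum of squared eigenvector residuals of several matrices defines the quadratic pseudospectrum (Cerjan, Loring and Vides, 2023). Our problem adds the requirement that the common eigenvector be the leading one.

## 4 Conclusion and Limitations

The one-step guarantee for JDR cannot be extended to exact maximization at arbitrary budgets. In the balanced wide model, the cheapest perfect alignment misses the optimal threshold in both norms. In the spectral norm it is worse than doing nothing for $1<\lambda<\lambda_{\rm sp}$. In the Frobenius norm it is informative whenever the individual views are.

Proposition 2 concerns $L=1$, Gaussian noise and budgets at or near $\delta_*$. It does not exclude gains at small budgets, and it says nothing about downstream GNN accuracy. The labels are also not erased from the perturbed matrices. What is lost is the spectral gap that made the informative direction the leading one. The thresholds for (1) at general $\gamma$ and for $L>1$ remain open.

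## A Appendix

### A.1 Proofs of Propositions 1 and 3

**Notation.** All limits in $N$ are almost sure. Let $M_\perp$ be the compression of $M$ to $y^\perp$, extended by zero. By rotation invariance, with errors measured in norm,
$$Ay=\lambda y+g_A+o(1),\qquad By=\theta y+\sqrt{1+\mu}\,(I+\sqrt{\gamma_N}B_\perp)^{1/2}g_B+o(1). \tag{3}$$
Here $g_A,g_B\sim\mathcal N(0,I/N)$ on $y^\perp$, and $A_\perp,B_\perp,g_A,g_B$ are independent. For the second formula, note that $X^Ty\sim\mathcal N(0,(1+\mu)I/F)$ is independent of $(I-yy^T)X$.

We use two published facts.

First, $\pi_A$ is the semicircle law, and $\pi_B$ is the standardized Marchenko–Pastur law, which is the semicircle law if $\gamma=0$. The spectrum of $M_\perp$ on $y^\perp$ eventually lies in any neighborhood of $\operatorname{supp}\pi_M$ (Marchenko and Pastur, 1967; Bai and Yin, 1988; Davidson and Szarek, 2001).

Second, for every noncommutative polynomial $Q$, the normalized trace and the norm of $Q(A_\perp,B_\perp)$ on $y^\perp$ converge to those of $Q$ evaluated at a free pair with laws $\pi_A,\pi_B$. This is strong asymptotic freeness of GOE and deterministic matrices (Fan, Sun and Wang, 2021, Section 4.2), applied conditionally on $B_\perp$.

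By (3) and the Schur complement formula,
$$\nu_A\big(\tfrac1{z-x}\big)^{-1}=z-\lambda-\pi_A\big(\tfrac1{z-x}\big),\qquad
\nu_B\big(\tfrac1{z-x}\big)^{-1}=z-\theta-(1+\theta\sqrt\gamma)\,\pi_B\big(\tfrac{1+\sqrt\gamma x}{z-x}\big). \tag{4}$$

A *word* with root $y$ is a vector $q_k(M_k)\cdots q_1(M_1)y$ with $k\ge1$. The letters $M_i\in\{A,B\}$ alternate, and the real polynomials satisfy $\nu_{M_1}(q_1)=0$ and $\pi_{M_i}(q_i)=0$ for $i\ge2$. We also allow independent auxiliary roots $z\sim\mathcal N(0,I/N)$ on $y^\perp$, for which $\pi_{M_1}$ replaces $\nu_{M_1}$.

**Lemma 1.** *Roots are asymptotically orthonormal and orthogonal to all words. Words with different roots or letter sequences are asymptotically orthogonal. For two words with the same root and letters, the inner product tends to $\nu_{M_1}(q_1q_1')\prod_{i\ge2}\pi_{M_i}(q_iq_i')$, with $\pi_{M_1}$ in the first factor for an auxiliary root.*

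*Proof.* By (3), $q(M)y=\nu_M(q)y+r(M_\perp)g_M+o(1)$ for a continuous $r$ depending on $q$. For $\nu_M$-centered $q,q'$, taking inner products gives $\pi_M(rr')=\nu_M(qq')$. We claim that a word with root $y$ equals
$$q_k(M_{k,\perp})\cdots q_2(M_{2,\perp})\,r(M_{1,\perp})\,g_{M_1}+o(1). \tag{5}$$
Inner products of such vectors tend to the corresponding free traces when the Gaussian vectors agree, and to zero otherwise.

The difference $q(M)-q(M_\perp)$ is a combination, with bounded coefficients, of finitely many matrices $M^iy(M^jy)^T$. To extend (5) by a letter $M\ne M_k$, it therefore suffices that (5) be asymptotically orthogonal to every $r'(M_\perp)g_M$. If $M_1\ne M$, the Gaussian vectors differ. If $M_1=M$, the limit is the free trace of $(rr')(M)\,q_k(M_k)\cdots q_2(M_2)$, which vanishes because $M_2,M_k\ne M$. This proves (5) by induction, and freeness then gives the stated inner products. For an auxiliary root the same induction applies, since $z$ is independent of $g_A,g_B$. ∎

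Let $\mathcal H_0$ be the Hilbert space spanned by $y$ and its words, with the limiting inner product. Let $\mathcal F$ be the corresponding space for an auxiliary root. This is the standard representation of the free pair. For $m\ge1$, write
$$\mathcal H_0\oplus\mathcal F^{\oplus m}=\mathbb Ry\oplus\mathcal H_A\oplus\mathcal H_B .$$
Here $\mathcal H_M$ contains the words with outermost letter $M$, and each auxiliary root is assigned to one of the two sides. From the definition of words,
$$f(A)y-\nu_A(f)y\in\mathcal H_A,\qquad f(A)e-\pi_A(f)e\in\mathcal H_A\quad(e\in\mathcal H_B), \tag{6}$$
and symmetrically for $B$. Thus a unit vector $e\in\mathcal H_B$ has spectral measure $\pi_A$ under $A$, and its $A$-cyclic subspace is orthogonal to that of $y$. In particular, (6) extends to square-integrable $f$. The complement of the $A$-cyclic subspace of $y$ is generated under $A$ by $\mathcal H_B$ and the auxiliary roots, so the spectrum of $A$ there lies in $\operatorname{supp}\pi_A$.

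*Proof of Proposition 1(i).* First let $v,u$ be unit vectors in $\mathcal H_0\oplus\mathcal F^{\oplus m}$. Write the $\mathcal H_B$-component of $v$ as $ae$, with $\|e\|=1$ and $a\ge0$. The projection of $v$ on the $A$-cyclic subspaces of $y$ and $e$ has the form $f_0(A)y+f_1(A)e$. Hence the spectral measure of $v$, together with $c=\langle v,y\rangle$ and $a$, is a profile. Define $b$ symmetrically from the $\mathcal H_A$-component of $u$. Cauchy–Schwarz on $\mathcal H_A$ and on $\mathcal H_B$ gives $\langle v,u\rangle\le R$.

Now take arbitrary sequences. Pass to a subsequence that attains the upper limit and along which $\langle x,Q(A,B)x'\rangle$ converges for all $Q$ and all $x,x'\in\{y,v,u\}$. These limits define a Hilbert space with operators $A,B$, in which $y$ generates $\mathcal H_0$.

The difference $Q(A,B)-Q(A_\perp,B_\perp)$ is a bounded combination of finitely many matrices $Q_1y(Q_2y)^T$, where $Q_1,Q_2$ are monomials in $A,B$. On $\mathcal H_0^\perp$, the norm of $Q(A,B)$ is therefore at most its free norm. After complexification, $\mathcal H_0^\perp$ thus carries a representation of the C\*-algebra $\mathcal C$ generated by the free pair on $\mathcal F$.

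A positive functional on a C\*-algebra is a weak\* limit of finite sums of vector functionals in any faithful representation (Dixmier, 1977, §3.4). Apply this to the functional on $M_2(\mathcal C)$ defined by the $\mathcal H_0^\perp$-components of $(v,u)$, and separate real and imaginary parts. We obtain pairs $(v_n,u_n)$ in $\mathcal H_0\oplus\mathcal F^{\oplus m_n}$ with the same $\mathcal H_0$-components as $(v,u)$, whose norms, spectral measures and inner product converge to those of $(v,u)$.

Apply the first paragraph to these pairs, whose norms are $1+o(1)$. The function $f_0$ does not depend on $n$. Along a subsequence, $f_{1,n}$ converges weakly to some $f_1$, so $a_n\to\pi_A(f_1)$. Weak lower semicontinuity gives $f_1^2\pi_A\le\rho_A-f_0^2\nu_A$, and the right side is supported on $\operatorname{supp}\pi_A$. The limit is therefore a profile. The same holds for $u$, and the inequality passes to the limit. ∎

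*Proof of Proposition 1(ii).* By approximation we may assume, on both sides, that $\rho'=f_2^2\pi_M$ with $f_2\ne0$. Take two auxiliary roots $z_A\in\mathcal H_A$ and $z_B\in\mathcal H_B$. Put $\bar a=\sqrt{1-c^2-a^2}$ and
$$T_Ae=\big[(f_0(A)-c)y+(f_1(A)-a)e+f_2(A)z_A\big]/\bar a .$$
By (6), $T_A$ maps the unit sphere of $\mathcal H_B$ into that of $\mathcal H_A$. Its Lipschitz constant is $\|f_1-a\|_{L^2(\pi_A)}/\bar a<1$. Define $\bar b$ and $T_B$ symmetrically. Banach's fixed point theorem gives unit vectors with $e_A=T_Ae_B$ and $e_B=T_Be_A$. Set
$$v=cy+ae_B+\bar ae_A,\qquad u=c'y+\bar be_B+be_A .$$
Then $v=f_0(A)y+f_1(A)e_B+f_2(A)z_A$ has spectral measure $\rho_A$. Likewise $u$ has spectral measure $\rho_B$, and $\langle v,u\rangle=R$. Approximating $v$ and $u$ by finite combinations of roots and words, Lemma 1 and a diagonal argument give the required vectors in $\mathbb R^N$. ∎

**Lemma 2.** *Let $0<\alpha<1/2$, $r=\sqrt{\alpha/(1-\alpha)}$ and $R_0=2\sqrt{\alpha(1-\alpha)}$. If $a^2+\kappa c^2\le\alpha$ and $b^2+\kappa'c'^2\le\alpha$, then*
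$$2R\le2R_0+2cc'-wc^2-w'c'^2,$$
*where $w=r+\kappa(1/r-r)$ and $w'=r+\kappa'(1/r-r)$. If both hypotheses are equalities, the two sides differ by $O(c^4+c'^4)$.*

*Proof.* Add $2a\bar b\le a^2/r+r\bar b^2$ and $2b\bar a\le b^2/r+r\bar a^2$, and use the hypotheses. In the equality case, the only losses are $(a-r\bar b)^2/r$ and $(b-r\bar a)^2/r$, and both differences are $O(c^2+c'^2)$. ∎

*Proof of Proposition 3.* Limiting spectral measures of vectors in $\operatorname{span}V_L$ are supported on $I_A$. By Cauchy–Schwarz, their profiles satisfy $a^2/\ell+c^2/p_A\le1$. Every equality case is attained with $f_0,f_1$ constant on $I_A$ and zero elsewhere. The vectors that Proposition 1(ii) gives for these profiles are within $o(1)$ of $\operatorname{span}V_L$. The same holds for $B$.

Apply Lemma 2 with $\alpha=\ell$, $\kappa=\ell/p_A$ and $\kappa'=\ell/p_B$. Expanding the product shows that $1-ww'$ has the sign of $(p_A-\ell)(p_B-\ell)-\ell(1-\ell)$. If $ww'>1$, the maximum of $R$ is $R_0$, attained only when $c=c'=0$. If $ww'<1$, suitable small $c,c'$ give $R>R_0$, whereas $cc'=0$ gives $R\le R_0$. ∎

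### A.2 From Budgets to a Moment Inequality

From now on we work in the balanced wide model. By (4), both views have the semicircle law $\pi$ and the same measure $\nu$. It is the spectral measure of $e_0$ for the matrix $J_\lambda$ on $\ell^2(\mathbb N_0)$ with ones next to the diagonal and diagonal $(\lambda,0,0,\dots)$. The Schur complement equation and interlacing show that the largest eigenvalue of each view tends to $\Lambda$, where
$$\Lambda=2\quad(\lambda\le1),\qquad\Lambda=\lambda+1/\lambda\quad(\lambda>1).$$
For each fixed $k\ge2$, the $k$-th eigenvalue tends to $2$.

**Features.** In either norm, budget $\delta$ on $X$ is equivalent, up to $o(1)$, to $\|\tilde B-B\|\le\delta$. One direction follows by expanding $\tilde X\tilde X^T$, since $\|X\|_{\rm sp}\to1$. For the other, put $S=(XX^T)^{1/2}$, $\tilde S=(I+\sqrt{\gamma_N}\tilde B)^{1/2}$ and $\tilde X=\tilde SS^{-1}X$. Then $\|\tilde X-X\|=\|\tilde S-S\|$, and $\tilde S^2-S^2=\tilde S(\tilde S-S)+(\tilde S-S)S$ has norm $(2+o(1))\|\tilde S-S\|$.

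**Lemma 3.** *Let $M$ be symmetric and $v$ a unit vector. Put $m=\langle v,Mv\rangle$ and $s=\|Mv-mv\|$, and let $M_v$ be the compression of $M$ to $v^\perp$. The distance from $M$ to the symmetric matrices with leading eigenpair $(t,v)$ is given by*
$$d_{\rm sp}=\max\{\lambda_1(M)-t,\ \|(M-t)v\|\},\qquad d_{\rm Fr}^2=(t-m)^2+2s^2+\sum_i(\lambda_i(M_v)-t)_+^2 .$$

*Proof.* The Frobenius formula follows by blocks, projecting $M_v$ on the matrices $\preceq tI$. In the spectral norm both terms are lower bounds, the first by Weyl's inequality. Let $d$ be their maximum and $G=(t+d)I-M\succeq0$. The inequality $\|(G-d)v\|\le d$ says that $\|Gv\|^2\le2d\langle v,Gv\rangle$. Put
$$\tilde M=M-dI+\frac{Gvv^TG}{\langle v,Gv\rangle},$$
omitting the fraction if $Gv=0$. Then $\|\tilde M-M\|_{\rm sp}\le d$, and $tI-\tilde M$ is positive semidefinite and annihilates $v$. ∎

**Reduction to one view.** In (2), $R=1$ forces $c=c'$ and $a^2+b^2+c^2=1$. After a choice of signs, every subsequential limit of a resonant sequence therefore gives, for at least one view, a profile with $2a^2+c^2\ge1$. Conversely, a profile with $2a^2+c^2=1$, used for both views, gives a resonant sequence by Proposition 1(ii). Its budget is read off from Lemma 3.

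For $P>1$ and $t\in\mathbb R$, define
$$\zeta=\frac t{P+1},\qquad\beta=(P-1)^2\Big(\frac1P-\zeta^2\Big),\qquad k(z)=1-2\zeta z+\frac{z^2}P,\qquad\kappa=k(\lambda),$$
$$\alpha=\partial_P\beta=1-\frac1{P^2}-\frac{4t^2(P-1)}{(P+1)^3},\qquad H(P,t)=\frac{P-1}2-\beta .$$
Direct expansion gives
$$(z+1/z-t)^2+\beta=P\,k(z)\,k(1/z). \tag{7}$$

**Lemma 4.** *Every profile satisfies*
$$\rho\big((x-t)^2\big)+\beta\ \ge\ (P-1)(a^2+\kappa c^2). \tag{8}$$
*If $\alpha>0$, there is $n>1$ such that any $a,c\ge0$ with $a^2/\alpha+nc^2=1$ belong to a profile attaining equality.*

*Proof.* Identify $L^2(\nu)$ with $\ell^2$, so that multiplication by $x$ is $J_\lambda$ and the mean of a function is its coordinate $h_0$. Comparing coefficients shows that
$$\begin{aligned}\|(J_\lambda-t)h\|^2+\beta\|h\|^2={}&(P-1)\kappa h_0^2+P\big(h_1-(2\zeta-\lambda/P)h_0\big)^2\\&+P\sum_{j\ge0}\big(h_{j+2}-2\zeta h_{j+1}+h_j/P\big)^2 .\end{aligned}$$
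Apply this to $f_0$, and with $\lambda=0$ to $f_1$. The contribution of $\rho'$ is nonnegative, by (7) with $|z|=1$. This proves (8).

The condition $\alpha>0$ is equivalent to $2|\zeta|<1+1/P$, which says that $k$ has no zero in the closed unit disc. The sequence $h^\lambda$ with $h_0=1$ that makes all the squares vanish then decays geometrically, and $n=\|h^\lambda\|^2>1$. The variance formula for a second-order autoregression gives
$$\|h^0\|^{-2}=\frac{P-1}{P+1}\big((1+1/P)^2-4\zeta^2\big)=\alpha .$$
Take $f_0=ch^\lambda$, $f_1=ah^0$ and $\rho'=0$. ∎

When $2a^2+c^2\ge1$, inequality (8) gives
$$\rho\big((x-t)^2\big)\ge H(P,t)+(P-1)(\kappa-\tfrac12)c^2 . \tag{9}$$

**The curve $\alpha=1/2$.** For $P\ge2$, the positive solution $t_P$ of $\alpha=1/2$ and the value $D_P=H(P,t_P)$ are given by
$$t_P^2=\frac{(P+1)^3(P^2-2)}{8P^2(P-1)},\qquad D_P=\frac{(P-1)(P^3-3P^2+6P-2)}{8P^2}.$$
The function $t_P$ increases to infinity. Since $\partial_PH=\frac12-\alpha$, we have $dD_P/dt_P=2t_P(P-1)^2/(P+1)^2>0$. Lemma 4 yields the following attainment statement.

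> **(E)** If $0\le t\le t_P$, some profile with $2a^2+c^2=1$ attains equality in (9). It has $c=0$ if $t=t_P$, and $c>0$ if $t<t_P$.

**The curve $\kappa=1/2$.** We have $\kappa>1/2$ exactly when $t<T(P)$, where
$$T(P)=\frac{(P+1)(P+2\lambda^2)}{4\lambda P},\qquad\Psi(P):=H(P,T(P))=\frac{P-1}{2P}+\frac{(P-1)^2(2\lambda^2-P)^2}{16\lambda^2P^2}.$$
The function $T$ increases to infinity on $[\sqrt2\lambda,\infty)$. Since $H$ increases in $t\ge0$, we have $T(P)<t_P$ exactly when $\Psi(P)<D_P$.

### A.3 Proof of Proposition 2 for the Spectral Norm

Define $P_0>2$ by $t_{P_0}+\sqrt{D_{P_0}}=\Lambda$, and put $t_0=t_{P_0}$ and $\delta_0=\sqrt{D_{P_0}}$. For $\lambda\ge1$, $P_0$ increases with $\lambda$. We use the following rounded values.

| $P_0$ | 2.5 | 2.7 | 2.8 | 2.85 | 3 | 3.2 |
|---|---|---|---|---|---|---|
| $t_0$ | 1.5587 | 1.6440 | 1.6848 | 1.7048 | 1.7638 | 1.8405 |
| $\delta_0^2$ | 0.2963 | 0.3502 | 0.3797 | 0.3952 | 0.4444 | 0.5169 |
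| $\lambda$ | 1.3765 | 1.6175 | 1.7194 | 1.7678 | 1.9058 | 2.0783 |

**Step 1: The cost of uninformative resonance.** By (E) at $(P_0,t_0)$ and Lemma 3, $\delta_*\le\delta_0$. A budget $\delta\le\delta_0$ requires $\rho((x-t)^2)\le\delta^2$ for some $t\ge\Lambda-\delta\ge t_0$. If $c=0$, then (9) at $P_0$ forces $\delta=\delta_0$. Hence the conclusion of (ii) holds whenever $\delta_*<\delta_0$.

**Step 2: A criterion for (i).** Suppose that
$$\Psi(P)>\delta_0^2\quad\text{for all }P\ge P_0. \tag{10}$$
Let $t\ge t_0$, and suppose that the right side of (9) is at most $\delta_0^2$ for every $P$. If $t>T(P_0)$, choosing $P>P_0$ with $T(P)=t$ contradicts (10). Thus $\kappa(P_0,t)\ge1/2$, and the choice $P=P_0$ forces $t=t_0$. By (10) at $P_0$, we have $\kappa(P_0,t_0)>1/2$, so $c=0$. Condition (10) therefore gives $\delta_*=\delta_0$ and the conclusion of (i).

**Step 3: Small values of $P$.** The inequality $D_P<(P-1)/(2P)$ is equivalent to $P(P-1)(P-2)<2$. Hence (10) holds if $P_0\le2.5$, which includes all $\lambda\le1$.

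For $\lambda>1$, evaluate (7) at $(P_0,t_0)$ and $z=\lambda$. This gives $\kappa\,k(1/\lambda)=(P_0-1)/(2P_0)$. Here $k(1/\lambda)>0$, and
$$k(1/\lambda)<1-\frac1{P_0}\iff\Lambda<\frac{2P_0t_0}{P_0+1}\iff\delta_0<t_0\frac{P_0-1}{P_0+1}\iff P_0>2 .$$
So $\kappa>1/2$, and $\Psi(P_0)>\delta_0^2$. Next, by the arithmetic–geometric mean inequality,
$$2P^2\Psi'(P)=1-\frac{(P-1)(2\lambda^2-P)(P^2-2\lambda^2)}{4\lambda^2P}\ge1-\frac{(P-1)(\sqrt P-1)^2}2 .$$
The right side is positive on $(1,7/2]$. For $P_0\le3$, condition (10) is therefore equivalent to
$$\Delta(\lambda):=\min_{P\ge7/2}\Psi(P)-\delta_0^2>0 .$$

**Step 4: The threshold.** Completing the square in $2\lambda^2-P$ gives
$$\Psi(P)\ge\frac12-\frac{1+(P-1)^{-2}}{4\lambda^2}.$$
For $P\ge7/2$ we thus have $\Psi\ge\max\{5/14,\ 1/2-0.29/\lambda^2\}$. On the ranges $P_0\le2.7$, $P_0\in[2.7,2.8]$ and $P_0\in[2.8,2.85]$, this bound is at least $0.357$, $0.389$ and $0.401$, respectively. By the table, $\Delta>0$ on all three. At $P_0=3$ we have $\Psi(2\lambda^2)=\frac12-\frac1{4\lambda^2}<0.432$, so $\Delta<0$.

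Now let $P_0\in[2.85,3]$. Since $\Psi$ increases beyond $2\lambda^2$, a minimizer in the definition of $\Delta$ has $P\le2\lambda^2$. The inequality $\Psi(P)\le\Psi(2\lambda^2)$ gives $(1-1/P)^2(2\lambda^2-P)\le4/P$. At a minimizer, therefore,
$$\partial_\lambda\Psi\le\frac{(1-1/P)^2(2\lambda^2-P)}{2\lambda}\le\frac2{P\lambda}<0.324 .$$
On the other hand,
$$\frac{d\delta_0^2}{d\lambda}=2(1-\lambda^{-2})\Big(\frac{(P_0+1)^2}{t_0(P_0-1)^2}+\frac1{\delta_0}\Big)^{-1}>0.328,$$
because the expression increases with $P_0$ and exceeds this value at $P_0=2.85$. So the continuous function $\Delta$ is strictly decreasing on this range. We define $\lambda_{\rm sp}$ as its unique zero there. Condition (10) holds for all $\lambda<\lambda_{\rm sp}$, which proves (i).

**Step 5: Above the threshold.** Let $\lambda>\lambda_{\rm sp}$ and $P_0\le3$. Choose $P\ge7/2$ with $\Psi(P)<\delta_0^2<D_P$, so that $T(P)<t_P$. Since $\sqrt2\lambda<P_0$, we also have $T(P)>T(P_0)>t_0$. By (E) at $t=T(P)$,
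$$\delta_*\le\max\{\Lambda-T(P),\sqrt{\Psi(P)}\}<\delta_0 .$$

If $P_0>3$, take $P=2\lambda^2$. Then $\Psi(P)=\frac12-\frac1{4\lambda^2}<D_P$ and $\Lambda-T(P)=1/(2\lambda)<\delta_0$. For $P_0\le3.2$ we have $\Psi(P)<0.443<\delta_0^2$, and for $P_0>3.2$ we have $\Psi(P)<1/2<\delta_0^2$. Again $\delta_*<\delta_0$, which proves (ii).

**Step 6: An interval of budgets.** Let $\lambda<\lambda_{\rm sp}$. For $\delta$ near $\delta_0$, set $t=\Lambda-\delta$ and solve $(P-1)\alpha-\beta=\delta^2$ for $P=P(\delta)$ near $P_0$. The implicit function theorem applies, since the derivative of the left side is
$$(P-1)\,\partial_P\alpha=(P-1)\Big(\frac2{P^3}+\frac{8t^2(P-2)}{(P+1)^4}\Big)>0 .$$
Call the resulting value of $\alpha$ by the name $\alpha_\delta$. Lemma 4 gives a profile with $c=0$, $a^2=\alpha_\delta$ and budget $\delta$. For $\delta<\delta_0$, Step 1 shows that $\alpha_\delta<1/2$. Using slightly smaller budgets and continuity, we see that the maximum of (1) is at least $2\sqrt{\alpha_\delta(1-\alpha_\delta)}-o(1)$. This value tends to one as $\delta\uparrow\delta_0$.

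Consider limiting profiles of near-maximizers, and let $t,t'\ge\Lambda-\delta$ be the limiting leading eigenvalues of $\tilde A$ and $\tilde B$. We claim that $t,t'\to t_0$, uniformly over these choices, as $\delta\uparrow\delta_0$. Take any limit point of the bounded numbers $(t,t',c,c',a,b)$. It has $R=1$, and on both sides it satisfies (8) with $\delta_0^2$ in place of the integral. One side, say the first, has $2a^2+c^2\ge1$. Step 2 gives $t=t_0$ and $c=0$, and (8) at $P_0$ then gives $a^2=1/2$. Hence $b^2=1/2$, and Step 2 gives $t'=t_0$.

For $\delta$ close enough to $\delta_0$, both $\kappa(P(\delta),t)$ and $\kappa(P(\delta),t')$ therefore exceed $1/2$. Since $\beta$ decreases in $t\ge0$, inequality (8) gives
$$a^2+c^2/2\le\alpha_\delta,\qquad b^2+c'^2/2\le\alpha_\delta .$$
In Lemma 2 we then have $w=w'=(r+1/r)/2>1$. Since $R\ge R_0$, it follows that $c=c'=0$. This proves (iii). ∎

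### A.4 Proof of Proposition 2 for the Frobenius Norm

Let $m$ and $s^2$ be the mean and variance of $\rho$. Then
$$(t-m)^2+2s^2=2\min_\tau\big[\rho((x-\tau)^2)+(t-\tau)^2\big].$$
In Lemma 3, a bounded distance forces $\liminf t\ge2$, since arbitrarily many eigenvalues of $M_v$ approach $2$. If $m\le2$, a profile obtained with budget $\delta$ therefore satisfies
$$\delta^2\ge2\min_\tau\big[\rho((x-\tau)^2)+(2-\tau)^2\big]+(t-2)^2+(\Lambda'-t)_+^2, \tag{11}$$
where $\Lambda'$ is the limit of $\lambda_1(M_v)$ along a subsequence. Conversely, by interlacing, a profile with $2a^2+c^2=1$ gives, for all $\tau$ and all $t\ge2$,
$$\delta_*^2\le2\rho((x-\tau)^2)+2(t-\tau)^2+(\Lambda-t)_+^2 . \tag{12}$$

Put $E(P,\tau)=H(P,\tau)+(2-\tau)^2$. Its minimum in $\tau$ is at $(P+1)^2/(P^2+1)$. This equals $t_P$ at $P_1=2.7124\ldots$, where $P_1^2$ is the real root of $x^3-8x^2+5x-2$. With $\tau_1=t_{P_1}$, we obtain a saddle value
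$$E_1=\min_\tau E(P_1,\tau)=\max_{P\ge2}E(P,\tau_1),\qquad2E_1\ge2\min_\tau E(2.7,\tau)>0.953 .$$
We define $\lambda_{\rm Fr}=0.8957\ldots$ as the smaller root of $\kappa(P_1,\tau_1)=1/2$, that is, of
$$\frac{\lambda^2}{P_1}-\frac{2(P_1+1)}{P_1^2+1}\,\lambda+\frac12=0 .$$
The other root exceeds $1.5$.

**Below the threshold.** Let $\lambda<\lambda_{\rm Fr}$, so that $\Lambda=2$, $m\le2$ and $\tau_1<T(P_1)$. By (E) and (12), $\delta_*^2\le2E_1$. Consider a profile with $2a^2+c^2\ge1$.

If $\tau\le T(P_1)$, inequality (9) at $P_1$ shows that the bracket in (11) is at least $E_1$, with equality only if $\tau=\tau_1$ and $c=0$.

Otherwise $\tau=T(P)$ for some $P>P_1$, and the bracket is at least $E(P,T(P))$. The derivative of this function is $T'(P)\,\Gamma(P,\lambda)$, where
$$\Gamma(P,\lambda)=\frac P\lambda+\frac{2\lambda}P+\frac{2\lambda}{P^2-2\lambda^2}-4 .$$
For $P\ge2.7$ and $\lambda\le1$, termwise bounds give $\partial_P\Gamma\ge1-0.28-0.39>0$ and $\partial_\lambda\Gamma\le-2.7+0.75+0.67<0$. Also $\Gamma(P_1,\lambda_{\rm Fr})=0$, since both partial derivatives of $E$ vanish at the saddle. Hence $E(P,T(P))\ge E(P_1,T(P_1))>E_1$. Budget $\delta_*$ thus forces $c=0$, which proves (i).

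**The cost of uninformative resonance.** Let $\lambda$ be arbitrary, and suppose that $c=0$, $2a^2\ge1$ and $\delta\le1$. Inequality (9) with $P=3$, centered at $4m/3$, gives $s^2\ge(m^2-1)/3$. Since $s^2\le1/2$, we have $m<2$. Then (11) and (9) give $\delta^2\ge2E_1$.

If $\lambda\ge2.2$, this case cannot occur at all. From $(2-m)^2+2s^2\le1$ we get $m\le1.4$ and $s^2\le0.32$. The Schur complement equation for $\lambda_1(M)$ gives
$$\Lambda'\ge\Lambda-\frac{s^2}{\Lambda-m}>2.39 .$$
Then (11) gives $\delta^2>0.953+0.39^2/2>1$, a contradiction.

**Above the threshold.** It remains to show that $\delta_*^2<2E_1$ for $\lambda_{\rm Fr}<\lambda\le2.2$, and that $\delta_*<1$ for $\lambda>2.2$. Note that $2E_1\le2E(P_1,1.65)<1$.

- For $\lambda_{\rm Fr}<\lambda\le1$, apply (E) at $\tau_1$ with $P$ slightly above $P_1$. Then $c>0$ and $\kappa<1/2$, so (12) with $t=2$ gives $\delta_*^2<2E(P,\tau_1)\le2E_1$.
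- For $1<\lambda\le4/3$, take $P=3$, $\tau=T(3)=1/\lambda+2\lambda/3\in[1.6,5/3]$ and $t=2$. Since $\tau<t_3$, statement (E) applies and gives $\delta_*^2\le17/18+1/144<0.952$.
- For $\lambda\ge4/3$, take $P=2\lambda^2$, $\tau=T(P)=\lambda+1/(2\lambda)$, $d=(2-\tau)_+$ and $t=\tau+d$. Since $\Psi(P)<1/2<D_P$, statement (E) applies and gives
$$\delta_*^2\le1-\frac1{4\lambda^2}+d\Big(3d-\frac1\lambda\Big).$$
For $\lambda\le1+1/\sqrt2$, the last term is at most $7/192$ and the total is below $0.951$. For larger $\lambda$ we have $d=0$, so the total is below $1$, and below $0.949$ if $\lambda\le2.2$.

In every case, no resonant sequence with budget $\delta_*$ has a subsequence with $c=0$. This proves (ii). ∎
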